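# SHADOW PRICES AND THE HAHN–BANACH THEOREM: A SHORT PROOF OF THE AUBIN–CLARKE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the theorem of Aubin and Clarke on abstract control problems with locally Lipschitz cost and convex constraints. Under trace and controllability hypotheses, the value function is Lipschitz near the origin, and the multipliers can be chosen to furnish one of its generalized gradients. The proof uses one convexity inequality and one application of the Hahn–Banach theorem. The perturbed feasible states are assumed bounded together with their traces; the original statement omits the bound on the traces, and is shown to be false without it. The same argument yields the infinite-horizon maximum principle of these authors (linear dynamics, compact convex control set, polynomial growth, large discount rate), apart from one limit assertion for globally Lipschitz integrands, which is also shown to be false.

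AMS Subject Classification: 49K27, 49J52, 49K40

Key Words: shadow prices, value function, generalized gradients, Hahn–Banach theorem, infinite horizon

## SIGNIFICANCE AND EXPLANATION

A shadow price measures how the least attainable cost responds when a constraint is shifted. Aubin and Clarke showed that, for controllable problems with convex constraints, suitable multipliers have this meaning even when the cost is merely Lipschitz. We show that their result can be obtained by moving along line segments of feasible points and extending one linear functional.

## Introduction

The main theorem of J. P. Aubin and F. H. Clarke [5, Theorem 3] gives necessary conditions in normal form for an abstract control problem and identifies the multipliers as shadow prices. Its counterpart for a linear system on an infinite horizon is [5, Theorem 1]. (Our citations follow the numbering of the technical report.) We derive both from a single elementary proposition, proved in full below.

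The only earlier proof of the abstract theorem known to us is the original one. It calls on a stability theorem [4], a minimax theorem [2] together with weak\* compactness, and a result on generalized gradients in densely imbedded spaces [5, §5]. Three observations make these unnecessary.

First, controllability already supplies feasible points in a fixed bounded set. Moving towards them shows directly that the value function is Lipschitz. Second, a generalized gradient is a linear functional lying below a sublinear one, so the analytic Hahn–Banach theorem produces all the multipliers at once. Third, this theorem can be applied in the spaces on which the costs are defined, rather than in the domain of the differential operator. The multipliers then lie in the right dual spaces from the outset.

For the infinite-horizon problem we need in addition only Fatou's lemma and the duality of $L^1$ and $L^\infty$. The weighted Sobolev estimate, the second value function, the du Bois-Reymond lemma and the measurable selections of [5, §§3, 6] are not used.

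Two points in the statements of [5] require correction. In the abstract theorem, the feasible states are said to be bounded in the ambient space $U$, whereas the stability theorem is applied in the smaller space $W$ and needs a bound there. We assume that the states are bounded in $U$ and that their traces are bounded, which is implied by a bound in $W$. Without the bound on the traces the value function need not be finite, although the necessary conditions survive. In the infinite-horizon theorem, one assertion about a limit at infinity is false when the growth exponent is zero. All other conclusions of the two theorems are proved here.

The devices we use have known origins. Comparing the cost with the value function along convex variations is the idea of [5], and we retain it. Our Lipschitz estimate is the classical one for bounded convex functions; for multifunctions with convex graph, see S. M. Robinson [9]. The extension step is the usual proof of a special case of the Mazur–Orlicz theorem [8], and amounts here to Fermat's rule on a convex set (cf. [6, §2.4]). The integral formula for the adjoint arc is of the type developed by S. M. Aseev and A. V. Kryazhimskii [1]. Our contribution is the reduction of both theorems to these steps. For related work on multipliers and value functions see [3] and [10]; nonsmooth infinite-horizon problems are treated under other hypotheses in [7] and [12].

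We state the infinite-horizon theorem in §1 and discuss the false limit in §2. The basic proposition occupies §3, and §4 applies it. The abstract theorem is stated in §5 and proved in §6, using only §3. The role of the bound on the traces is examined in §7.

We close by fixing notation. All spaces are real. If $f$ is Lipschitz with constant $k$ near a point $x$ of a Banach space, we write

$$f^\circ(x;v)=\limsup_{y\to x,\ \theta\downarrow0}\frac{f(y+\theta v)-f(y)}{\theta}.$$

This is sublinear in $v$, bounded in absolute value by $k\|v\|$, and upper semicontinuous in $(x,v)$. The generalized gradient $\partial f(x)$ is the set of linear functionals majorized by $f^\circ(x;\cdot)$. These are automatically continuous, and $f^\circ(x;\cdot)$ is their pointwise maximum [6, Propositions 2.1.1 and 2.1.2]. No calculus of generalized gradients will be needed.

## 1. The problem on an infinite horizon.

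Let $F$ and $G$ be matrices of sizes $n\times n$ and $n\times m$, let $U\subset R^m$ be nonempty, compact and convex, and let $\delta>0$. By a *pair* we mean $z=(x,u)$, with $u$ measurable and $x$ locally absolutely continuous on $[0,\infty)$, such that

$$\dot x(t)=Fx(t)+Gu(t),\qquad u(t)\in U\quad\text{a.e.}\tag{1.1}$$

Its cost is

$$J(z)=\int_0^\infty e^{-\delta t}g(z(t))\,dt.\tag{1.2}$$

Here $g:R^{n+m}\to R$ is locally Lipschitz and, for some constants $c,r\ge0$,

$$|\zeta|\le c(1+|a|^r)\quad\text{for all } a\in R^{n+m},\ \zeta\in\partial g(a).\tag{1.3}$$

Let $\alpha(s)$ be the infimum of $J$ over the pairs with $x(0)=s$, and let $\lambda(F)$ be the largest real part of an eigenvalue of $F$.

**Theorem 1.** *Suppose that $\delta>(r+1)\lambda(F)$. Then (1.2) converges absolutely for every pair, and $\alpha$ is locally Lipschitz. If $\bar z=(\bar x,\bar u)$ is optimal among the pairs with $x(0)=x_0$, there are a locally absolutely continuous $p$ and a measurable $\zeta=(\zeta_1,\zeta_2)$ such that*

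$$-\dot p(t)=F^*p(t)-e^{-\delta t}\zeta_1(t)\quad\text{a.e.},\tag{1.4}$$

$$\zeta(t)\in\partial g(\bar z(t))\quad\text{a.e.},\tag{1.5}$$

$$\bar u(t)\ \text{ maximizes }\ v\mapsto\langle G^*p(t)-e^{-\delta t}\zeta_2(t),v\rangle\ \text{ over } U\quad\text{a.e.},\tag{1.6}$$

$$-p(0)\in\partial\alpha(x_0).\tag{1.7}$$

*If $r>0$ and $q=(r+1)/r$, then moreover*

$$\int_0^\infty e^{(q-1)\delta t}\big(|p|^q+|\dot p|^q\big)\,dt<\infty,\qquad \lim_{t\to\infty}e^{(q-1)\delta t}|p(t)|^q=0.\tag{1.8}$$

*If $r=0$, then $e^{\delta t}p(t)$ and $e^{\delta t}\dot p(t)$ are essentially bounded.*

**Remark.** This is [5, Theorem 1], less the assertion that $e^{\delta t}p(t)$ has a finite limit when $r=0$.

## 2. An example concerning the limit at infinity.

Take $n=m=1$, $F=0$, $G=1$, $U=\{1\}$, $x_0=0$ and $g(x,u)=\sin x$. The hypotheses hold with $r=0$ and any $\delta>0$. The only admissible trajectory is $\bar x(t)=t$, so (1.4) and (1.5) force $\dot p=e^{-\delta t}\cos t$. Hence, for some constant $k$,

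$$e^{\delta t}p(t)=ke^{\delta t}+\frac{\sin t-\delta\cos t}{1+\delta^2}.$$

There is no value of $k$ for which this has a finite limit. The omitted assertion is therefore false.

## 3. A result on value functions.

Let $X$ be a vector space, $P$ a Banach space, and $\Gamma$ a multifunction from $P$ to $X$ with convex graph. Let $J$ be a real function on the range of $\Gamma$ (the union of the sets $\Gamma(w)$), and put

$$\alpha(w)=\inf\{J(x):x\in\Gamma(w)\}.$$

For $x\in\Gamma(w)$, $x'\in\Gamma(w')$ and $0\le\theta\le1$, convexity of the graph gives

$$\alpha\big(w+\theta(w'-w)\big)\le J\big(x+\theta(x'-x)\big).\tag{3.1}$$

Both parts of the following proposition come from this inequality.

**Proposition 3.1.** *(a) Let $\varepsilon>0$ and $M\ge0$. Suppose that the sets $\Gamma(w)$, $\|w\|\le2\varepsilon$, are nonempty, and that for all $x,x'$ in their union,*

$$J\big(x+\theta(x'-x)\big)\le J(x)+M\theta\qquad(0\le\theta\le1).\tag{3.2}$$

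*Then $\alpha$ is finite and Lipschitz, with constant $M/\varepsilon$, on the ball $\|w\|\le\varepsilon$.*

*(b) Suppose that $\alpha$ is finite and Lipschitz near $0$, and that $\bar x$ minimizes $J$ over $\Gamma(0)$. Let $\rho:X\to R$ be sublinear and such that, for all $x$ in the range of $\Gamma$,*

$$\limsup_{\theta\downarrow0}\frac{J(\bar x+\theta(x-\bar x))-J(\bar x)}{\theta}\le\rho(x-\bar x).\tag{3.3}$$

*Then there are $\eta\in\partial\alpha(0)$ and a linear functional $\xi\le\rho$ on $X$ such that*

$$\langle\eta,w\rangle\le\xi(x-\bar x)\quad\text{for all } w\in P,\ x\in\Gamma(w).\tag{3.4}$$

**Proof.** (a) By (3.2) with $\theta=1$, $J$ is bounded on the union, so $\alpha$ is finite on the ball. Let $w_1,w_2$ have norm at most $\varepsilon$, with $d=\|w_2-w_1\|>0$. Prolong the segment from $w_1$ to $w_2$ as far as

$$w'=w_2+\varepsilon(w_2-w_1)/d.$$

Then $\|w'\|\le2\varepsilon$, so we may pick $x'\in\Gamma(w')$. Also $w_2=w_1+\theta(w'-w_1)$ with $\theta=d/(d+\varepsilon)$. By (3.1) and (3.2),

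$$\alpha(w_2)\le J(x)+Md/\varepsilon\quad\text{for every } x\in\Gamma(w_1).$$

Take the infimum over $x$, and then exchange $w_1$ and $w_2$.

(b) Let $x\in\Gamma(w)$. Since $\alpha(0)=J(\bar x)$, (3.1) gives

$$\frac{J(\bar x+\theta(x-\bar x))-J(\bar x)}{\theta}+\frac{\alpha(0)-\alpha(\theta w)}{\theta}\ge0\qquad(0<\theta\le 1).$$

The second term is a difference quotient of $\alpha$ at the point $\theta w$ in the direction $-w$. Taking upper limits, we find that the sublinear function

$$\pi(h,w)=\rho(h)+\alpha^\circ(0;w)$$

on $X\times P$ is nonnegative at each of the points $(x-\bar x,-w)$ with $x\in\Gamma(w)$. These points form a convex set containing $0$. Their nonnegative multiples thus form a convex cone $Q$, on which $\pi\ge0$.

Put $\tilde\pi(y)=\inf_{k\in Q}\pi(y+k)$. This is finite, because $\pi(y+k)\ge\pi(k)-\pi(-y)\ge-\pi(-y)$. It is sublinear because $Q$ is a convex cone. By the Hahn–Banach theorem there is a linear $\ell\le\tilde\pi$. As $\tilde\pi\le\pi$, and $\tilde\pi(-k)\le0$ for $k\in Q$, we have $\ell\le\pi$ everywhere and $\ell\ge0$ on $Q$.

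Write $\ell(h,w)=\xi(h)+\langle\eta,w\rangle$. The first property gives $\xi\le\rho$ and $\eta\in\partial\alpha(0)$, and the second gives (3.4). Q.E.D.

## 4. Proof of Theorem 1.

Choose $\lambda$ with $\max\{\lambda(F),0\}<\lambda<\delta/(r+1)$, and set $\kappa=\delta-(r+1)\lambda>0$. The letter $K$ stands for various constants. They may depend on a bound for the initial points, but not on $t$, $\theta$ or the controls.

**STEP 1.** We have $\|e^{Ft}\|\le Ke^{\lambda t}$ for $t\ge0$. By variation of constants, every pair satisfies $|z(t)|\le Ke^{\lambda t}$ a.e.

By (1.3), $|g^\circ(a;v)|\le c(1+|a|^r)|v|$. Integrating the derivative of $g$ along segments, we see that $g$ has Lipschitz constant $c(1+b^r)$ on the ball $|a|\le b$. Hence (1.2) converges absolutely, and for any two pairs $z,z'$ and $0\le\theta\le1$,

$$e^{-\delta t}\,\big|g\big(z(t)+\theta(z'(t)-z(t))\big)-g(z(t))\big|\le K\theta e^{-\kappa t}\quad\text{a.e.}\tag{4.1}$$

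Let $X$ be the space of $R^{n+m}$-valued functions on $[0,\infty)$ that are integrable for the finite measure $e^{(r\lambda-\delta)t}dt$. It contains every pair. For $w\in P=R^n$, let $\Gamma(w)$ be the set of pairs with $x(0)=x_0+w$. These sets are nonempty, the graph of $\Gamma$ is convex, and integration of (4.1) gives (3.2). Thus $\alpha$ is Lipschitz near $x_0$. Optimality has not been used, so the same is true near any point.

**STEP 2.** Define

$$\rho(y)=\int_0^\infty e^{-\delta t}g^\circ(\bar z(t);y(t))\,dt\qquad(y\in X).$$

The integrand is measurable since $g^\circ$ is upper semicontinuous. The function $\rho$ is sublinear, and $|\rho(y)|\le K\|y\|_X$. Fatou's lemma, with the majorant supplied by (4.1), gives (3.3).

Let $\eta\in\partial\alpha(x_0)$ and $\xi\le\rho$ be given by Proposition 3.1(b). Then $\xi$ is continuous on the $L^1$ space $X$, so that

$$\xi(y)=\int_0^\infty e^{-\delta t}\langle\zeta(t),y(t)\rangle\,dt$$

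for a measurable $\zeta$ with $|\zeta(t)|\le Ke^{r\lambda t}$. Apply $\xi\le\rho$ to the function equal to a vector $v$ on an arbitrary measurable set and to $0$ elsewhere. This gives $\langle\zeta(t),v\rangle\le g^\circ(\bar z(t);v)$ a.e. A single null set serves for all rational $v$, and hence for all $v$ by continuity. This proves (1.5).

**STEP 3.** Define

$$p(t)=-\int_t^\infty e^{F^*(\sigma-t)}e^{-\delta\sigma}\zeta_1(\sigma)\,d\sigma.$$

The integrand is bounded by $Ke^{-\lambda t}e^{-\kappa\sigma}$. Thus $p$ is well defined, it satisfies (1.4), and

$$|p(t)|\le Ke^{(r\lambda-\delta)t},\qquad |\dot p(t)|\le Ke^{(r\lambda-\delta)t}\quad\text{a.e.}$$

For $r=0$ these are the required bounds. For $r>0$ they give (1.8), since $(q-1)\delta+q(r\lambda-\delta)=-\kappa$.

**STEP 4.** For any pair $(x,u)$, (1.1) and (1.4) give

$$\frac{d}{dt}\langle p,x-\bar x\rangle=e^{-\delta t}\langle\zeta_1,x-\bar x\rangle+\langle G^*p,u-\bar u\rangle,$$

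while $|\langle p,x-\bar x\rangle|\le Ke^{-\kappa t}$. Integrate over $[0,\infty)$ and substitute in (3.4), with $w=x(0)-x_0$. The result is

$$\langle\eta+p(0),\,x(0)-x_0\rangle\le\int_0^\infty\langle e^{-\delta t}\zeta_2-G^*p,\ u-\bar u\rangle\,dt.$$

With $u=\bar u$ and $x(0)$ arbitrary, this gives $\eta=-p(0)$, which is (1.7).

Now let $x(0)=x_0$, and let $u$ equal $v\in U$ on an arbitrary measurable set and $\bar u$ elsewhere. We obtain $\langle e^{-\delta t}\zeta_2-G^*p,\,v-\bar u\rangle\ge0$ a.e. Letting $v$ run through a countable dense subset of $U$ yields (1.6). Q.E.D.

## 5. The abstract problem.

The letters $U$, $g$ and $\alpha$ now take on new meanings. Let $U,V,W,T,Z$ be Banach spaces with $W\subset U$, and let $L:W\to V$, $\gamma:W\to T$ and $C:U\to Z$ be continuous and linear. Let $f:U\to R$ and $g:T\to R$ be locally Lipschitz. Finally, let $E$ be a multifunction from $U$ to $V$, and let $S\subset T$ and $Y\subset Z$.

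For $w=(u,v,t,z)$ in $P=U\times V\times T\times Z$, let $\Gamma(w)$ consist of those $x\in W$ for which

$$Lx\in E(x-u)+v,\qquad\gamma x\in S+t,\qquad Cx\in Y+z,\tag{5.1}$$

and put

$$\alpha(w)=\inf\{f(x)+g(\gamma x):x\in\Gamma(w)\}.\tag{5.2}$$

The control problem itself corresponds to $w=0$. The hypotheses are as follows.

**(H₁)** $S$, $Y$ and the graph $\operatorname{Gr}(E)$ are closed and convex.

**(H₂)** The inclusion $W\subset U$ is continuous, $\gamma$ admits a continuous right inverse, and $W_0=\ker\gamma$ is dense in $U$.

**(H₃)** There is a set $\Gamma_0\subset W$ such that $\emptyset\ne\Gamma(w)\subset\Gamma_0$ for all small $w$. The set $\Gamma_0$ is bounded in $U$ and $f$ is Lipschitz on it. The set $\gamma(\Gamma_0)$ is bounded in $T$ and $g$ is Lipschitz on it.

Both bounds in (H₃) hold if $\Gamma_0$ is bounded in $W$.

Let $V_0^*$ be the set of $p\in V^*$ for which the functional $h\mapsto\langle p,Lh\rangle$ on $W_0$ is the restriction of an element of $U^*$. That element is unique by density, and is denoted by $L_0^*p$. For such $p$, the left side of Green's formula

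$$\langle L_0^*p,h\rangle-\langle p,Lh\rangle=\langle\beta^*p,\gamma h\rangle\qquad(h\in W)\tag{5.3}$$

is a continuous linear functional of $h$ vanishing on $\ker\gamma$. The formula therefore defines a unique $\beta^*p\in T^*$, namely the composition of this functional with the right inverse of $\gamma$.

The Hamiltonian is

$$H(x,p)=\sup\{\langle p,v\rangle:v\in E(x)\}.$$

It is concave in $x$, with superdifferential $\partial_xH$, and convex in $p$, with subdifferential $\partial_pH$. We write $N_S$ and $N_Y$ for the normal cones of convex analysis.

**Theorem 2.** *Assume (H₁)–(H₃), and let $\bar x$ minimize $f(x)+g(\gamma x)$ over $\Gamma(0)$. Then there are $p\in V_0^*$, $\psi\in\partial f(\bar x)$, $\phi\in\partial g(\gamma\bar x)$ and $\tau\in N_Y(C\bar x)$ such that*

$$L_0^*p\in\partial_xH(\bar x,p)-\psi-C^*\tau,\tag{5.4}$$

$$L\bar x\in\partial_pH(\bar x,p),\tag{5.5}$$

$$\beta^*p\in\phi+N_S(\gamma\bar x).\tag{5.6}$$

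*Moreover $\alpha$ is finite and Lipschitz near $0$, and for the same multipliers*

$$(L_0^*p+C^*\tau+\psi,\ -p,\ \phi-\beta^*p,\ -\tau)\in\partial\alpha(0).\tag{5.7}$$

## 6. Proof of the abstract theorem.

**STEP 1.** Put $Ax=(x,Lx,\gamma x,Cx)$ and $D=\operatorname{Gr}(E)\times S\times Y$. Then $x\in\Gamma(w)$ means $Ax-w\in D$, so $\Gamma$ has convex graph. We apply Proposition 3.1 in $X=U\times T$, identifying $x\in W$ with $(x,\gamma x)$ and taking

$$J(a,b)=f(a)+g(b),\qquad\rho(a,b)=f^\circ(\bar x;a)+g^\circ(\gamma\bar x;b).$$

For small $\varepsilon$, the union of the sets $\Gamma(w)$, $\|w\|\le2\varepsilon$, is a convex subset of $\Gamma_0$. Hence (3.2) holds with

$$M=k_f\operatorname{diam}_U\Gamma_0+k_g\operatorname{diam}_T\gamma(\Gamma_0),$$

where $k_f$ and $k_g$ are the Lipschitz constants in (H₃). By part (a), $\alpha$ is finite and Lipschitz near $0$.

Inequality (3.3) holds by the definition of $f^\circ$ and $g^\circ$. Part (b) supplies $\eta\in\partial\alpha(0)$ and $\xi=(\psi,\phi)\le\rho$. Setting first $b=0$ and then $a=0$ shows that $\psi\in\partial f(\bar x)$ and $\phi\in\partial g(\gamma\bar x)$. Since $x\in\Gamma(Ax-d)$ for every $d\in D$, (3.4) reads

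$$\langle\eta,Ax-d\rangle\le\langle\psi,x-\bar x\rangle+\langle\phi,\gamma(x-\bar x)\rangle\qquad(x\in W,\ d\in D).\tag{6.1}$$

We write $\eta=(\eta_1,-p,\eta_3,-\tau)\in U^*\times V^*\times T^*\times Z^*$.

**STEP 2.** In (6.1) take $d=A\bar x$ and $x=\bar x\pm h$. This gives

$$\langle\eta_1-C^*\tau-\psi,h\rangle-\langle p,Lh\rangle=\langle\phi-\eta_3,\gamma h\rangle\qquad(h\in W).$$

Restricting $h$ to $W_0$, and then comparing with (5.3), we read off that $p\in V_0^*$ and

$$L_0^*p=\eta_1-C^*\tau-\psi,\qquad\beta^*p=\phi-\eta_3.\tag{6.2}$$

The inclusion $\eta\in\partial\alpha(0)$ is now (5.7).

**STEP 3.** In (6.1) take $x=\bar x$. This says that $-\eta$ is normal to the product $D$ at $A\bar x$. The last two factors give $\tau\in N_Y(C\bar x)$ and $-\eta_3\in N_S(\gamma\bar x)$, whence (5.6). The first factor gives

$$H(y,p)\le\langle p,L\bar x\rangle+\langle\eta_1,y-\bar x\rangle\qquad(y\in U).$$

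As $L\bar x\in E(\bar x)$, the choice $y=\bar x$ shows that $H(\bar x,p)=\langle p,L\bar x\rangle$. The inequality then says that $\eta_1\in\partial_xH(\bar x,p)$, which by (6.2) is (5.4). Finally, for all $p'\in V^*$,

$$H(\bar x,p')\ge\langle p',L\bar x\rangle=H(\bar x,p)+\langle p'-p,L\bar x\rangle,$$

and this is (5.5). Q.E.D.

**Remark 6.1.** Hypothesis (H₃) served only to show that $\alpha$ is finite and Lipschitz near $0$. Whenever that is known, (H₁) and (H₂) suffice for all the conclusions. If $g=0$, the second term of $M$ is absent, and no bound on $\gamma(\Gamma_0)$ is needed.

## 7. An example with unbounded traces.

The printed hypothesis in [5, §7] does not ask that $\gamma(\Gamma_0)$ be bounded. We show that the theorem then fails. Take

$$U=L^1(0,2),\qquad W=C[0,2],\qquad T=R^3,\qquad V=Z=Y=R,$$

$$\gamma x=(x(0),x(1),x(2)),\qquad Lx=x(0),\qquad Cx=0.$$

Let $E(x)=\{0\}$ if $\|x\|_U\le1$, and let $E(x)$ be empty otherwise. Put

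$$S=\{(a,b,c):a\ge-1,\ c\ge0,\ b^2\le(1+a)c\},\qquad\Pi=\{(b,c):b^2\le c\},$$

and let $f=0$ and $g(a,b,c)=-\operatorname{dist}((b,c),\Pi)$.

The set $S$ is a translate of the cone of positive semidefinite symmetric $2\times2$ matrices, so (H₁) holds. Hypothesis (H₂) also holds, and $f$ and $g$ are globally Lipschitz. Any prescribed trace is attained by functions of arbitrarily small norm in $U$. Choosing the trace $(v,t_2,t_3)$ shows that $\Gamma(u,v,t,z)$ is nonempty for small $(u,v,t,z)$. These sets lie in $\Gamma_0=\{x\in W:\|x\|_U\le2\}$.

The cost vanishes on $\Gamma(0)$, so $\bar x=0$ is optimal and $\alpha(0)=0$. For $v>0$, however, $\Gamma(0,v,0,0)$ contains functions with trace $(v,k,k^2/(1+v))$ for every $k$. If $(k,k^2/(1+v))$ lies within a distance $d\le k$ of $\Pi$, then

$$(k-d)^2\le k^2/(1+v)+d.$$

For each fixed $d$ this fails when $k$ is large. Hence $\alpha(0,v,0,0)=-\infty$ for every $v>0$.

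Thus the Lipschitz property, on which the meaning of (5.7) depends, is lost. The other conclusions persist.

**Proposition 7.1.** *If the boundedness of $\gamma(\Gamma_0)$ is dropped from the hypotheses of Theorem 2, there still exist $p\in V_0^*$, $\psi\in\partial f(\bar x)$, $\phi\in\partial g(\gamma\bar x)$ and $\tau\in N_Y(C\bar x)$ satisfying (5.4)–(5.6).*

**Proof.** For this supplement only, we use the Robinson–Ursescu theorem [9], [11]: if a multifunction $\Phi$ between Banach spaces has closed convex graph, and $0\in\Phi(\bar x)$ is interior to its range, then $0$ is interior to $\Phi(\bar x+B)$, where $B$ is the closed unit ball.

Applied to $\Phi(x)=Ax-D$ on $W$, it shows that the sets $\Gamma(w)\cap(\bar x+B)$ are nonempty for small $w$. They are uniformly bounded in $W$, so Step 1 of §6 applies to them. It gives (6.1) for $x\in\bar x+B$ and $d\in D$, with $\eta$ a generalized gradient of the truncated value function. This suffices for Steps 2 and 3, since the identity in Step 2 is linear in $h$. Q.E.D.
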